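# Strong mixing of CHARME models with discrete innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong mixing of an autoregression is usually proved by assuming that the innovations have a density, and Andrews' example is cited as the reason. We show that this example is atypical. For smooth invertible CHARME models whose Jacobians preserve no distribution of directions, geometric strong mixing holds for an open dense set of innovation laws, with locally uniform constants. This set contains all sufficiently fine discretizations of a Gaussian law, although no discrete law makes the process absolutely regular. The condition on the Jacobians holds for almost every analytic neural network expert of order at least two, and the result applies to the residual bootstrap. For a class of switching vector autoregressions we find the exact threshold: for almost all intercepts and atoms, the process is strongly mixing if and only if the entropy of the noise exceeds the rate of volume contraction.

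## 1. Introduction

Much of the statistical theory of time series is stated under a strong mixing condition. For autoregressive models, this condition is normally checked by assuming that the innovations have a density [10]. The standard justification is the recursion

$$X_t=\tfrac12(X_{t-1}+\epsilon_t), \tag{1.1}$$

driven by a fair coin $\epsilon_t\in\{0,1\}$, which is not strongly mixing [1]. Gómez García, Fadili and Chesneau [15] invoke (1.1) to build their theory of CHARME models on $\tau$-dependence instead. The same obstacle is familiar in the bootstrap literature, since resampled residuals have a discrete law [4, 11].

This leaves open whether a nonlinear or regime-switching model with discrete innovations really fails to mix. We show that it often mixes at a geometric rate. For instance, consider

$$X_t=\tfrac12(R_tX_{t-1}+X_{t-2}+\epsilon_t), \tag{1.2}$$

where $R_t\in\{0,1\}$ is a second, independent coin. If $R_t\equiv0$, this is two interleaved copies of (1.1). As soon as $0<\mathbb P(R_0=1)<1$, it is geometrically strongly mixing.

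### 1.1. The CHARME model

The conditional heteroscedastic autoregressive mixture of experts of order $p$, with values in $\mathbb R^d$, is

$$X_t=f_{R_t}(X_{t-1},\dots,X_{t-p},\theta)+g_{R_t}(X_{t-1},\dots,X_{t-p},\theta)\,\epsilon_t,\qquad t\in\mathbb Z. \tag{1.3}$$

The regimes $R_t\in[K]=\{1,\dots,K\}$ are iid with law $\pi$. The innovations $\epsilon_t$ are iid with law $\nu$ and independent of the regimes. The experts $f_k$ are $\mathbb R^d$-valued and the volatilities $g_k$ are real-valued. The parameter $\theta$ ranges over an open subset $\Theta$ of a Euclidean space. We allow $K=1$, and we do not require $\nu$ to be centred.

### 1.2. Contributions

We introduce a condition on the experts, called *twisting*, which does not involve $\nu$. Our results are as follows.

- A twisting model is geometrically strongly mixing for an open dense set of innovation laws, with locally uniform constants (Theorem 3.1). Finitely supported laws are dense in this set.
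- With discrete innovations, the model is never absolutely regular. If it is affine and its matrices generate a virtually solvable group, it is never strongly mixing either (Proposition 3.3). This accounts for (1.1).
- For switching vector autoregressions with matrices of norm below $1/2$, there is a sharp entropy threshold (Theorem 4.1). Above it, mixing is geometric. At or below it, a single observation determines the whole past.
- Almost every analytic network expert of order $p\ge2$ is twisting (Proposition 5.1). For twisting models, the unsmoothed residual bootstrap process is geometrically strongly mixing, uniformly over large sample sizes (Corollary 5.2).

The mechanism is the following. Lipschitz functions of the future forget the past, by contraction. A function that remembers the past must therefore oscillate rapidly. Such oscillations have directions, which are transported by the Jacobians of the model. In a twisting model, different histories produce different directions, and oscillations in different directions are almost orthogonal in $L^2$. Averaging over histories then has the smoothing effect that is usually supplied by a density.

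### 1.3. Relation to prior work

Stockis, Franke and Tadjuidje Kamgaing [22] prove geometric ergodicity of CHARME models when the innovations have a positive continuous density. Without a density, [15] obtains $\tau$-dependence. Mixing results also exist for discrete-valued series [24], whereas the stationary laws considered here have no atoms. Arguments based on minorization or exact coupling yield absolute regularity, so by Proposition 3.3 they cannot give our results. To our knowledge, neither the stability of strong mixing under discretization nor the entropy threshold was known.

The closest ideas come from dynamics. Finitely supported random walks with an $L^2$ spectral gap are well understood for affine maps of tori and nilmanifolds [2]. The use of transverse directions to obtain densities goes back to Tsujii [25], and was applied to random surface dynamics in [7]. DeWitt and Dolgopyat [9] prove essential spectral gaps for volume-preserving random diffeomorphisms through their action on cotangent directions. Our high-frequency estimate is of the same nature. The additional difficulty is that our maps contract volume on a noncompact space, and no invariant density is given in advance.

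Bourgain [6] and Lindenstrauss and Varjú [18] obtain smooth stationary densities for certain finitely supported conformal systems. They use spectral gaps of a different kind, and their systems are not twisting. In Theorem 4.1 we use the transversality argument of Falconer [12] and Solomyak [20]. The threshold there is the one known to govern absolute continuity of typical self-affine measures [17]. Absolute continuity alone does not imply mixing, as (1.1) shows.

### 1.4. Paper organization

Section 2 gives the assumptions and defines twisting. Section 3 states the general results, and Section 4 the entropy threshold. Section 5 treats neural network experts and the bootstrap. All proofs are in Section 6.

## 2. Preliminaries

### 2.1. Assumptions and mixing coefficients

The following assumptions are in force throughout, with constants independent of $\theta\in\Theta$.

**(A.1)** For all $k\in[K]$ and $x,y\in(\mathbb R^d)^p$,
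$$|f_k(x,\theta)-f_k(y,\theta)|\le\sum_{i=1}^pa_i^{(k)}|x_i-y_i|,\qquad |g_k(x,\theta)-g_k(y,\theta)|\le\sum_{i=1}^pb_i^{(k)}|x_i-y_i|.$$

**(A.2)** The functions $f_k,g_k$ are $C^\infty$ in $(x,\theta)$. There is $\delta\in(0,1)$ such that $g_k\ge\delta$, $g_k$ does not depend on $x_p$, and $x_p\mapsto f_k(x,\theta)$ is a diffeomorphism of $\mathbb R^d$ with $|\det\partial_{x_p}f_k|\ge\delta$.

We call $(\pi,\nu)$ *admissible* if all $\pi_k$ are positive, $\nu$ has a first moment, and the contraction condition of [15] holds:
$$c=\sum_{k=1}^K\pi_k\sum_{i=1}^p\big(a_i^{(k)}+b_i^{(k)}\mathbb E|\epsilon_0|\big)<1.$$
Individual regimes may be explosive. Innovation laws carry the Wasserstein distance $W_1$.

Put $N=dp$ and $Y_t=(X_t,\dots,X_{t-p+1})\in\mathbb R^N$. For $\xi=(\theta,k,z)$ let
$$F_\xi(x)=\big(f_k(x,\theta)+g_k(x,\theta)z,\ x_1,\dots,x_{p-1}\big).$$
Then $Y_t=F_{\xi_t}(Y_{t-1})$ with $\xi_t=(\theta,R_t,\epsilon_t)$. For a word $w=(\xi_1,\dots,\xi_m)$, write $F_w=F_{\xi_m}\circ\dots\circ F_{\xi_1}$ and $j_w=|\det DF_w|$. By (A.2), $F_w$ is a diffeomorphism and $j_w\ge\delta^m$.

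For a random word of length $m$,
$$\mathbb E\,\mathrm{Lip}(F_w)\le C_0\lambda^m,\qquad \mathbb E|F_w(0)|\le C_0, \tag{2.1}$$
where $C_0\ge1$ and $\lambda<1$ are locally uniform in admissible $(\theta,\pi,\nu)$. Indeed, the increments of $F_\xi$ are dominated blockwise by the companion matrix with first row $(a_i^{(k)}+b_i^{(k)}|z|)_i$, whose mean has spectral radius below one. The second bound follows by telescoping.

Hence there is a stationary causal ergodic solution, as in [15]. The chain started at any point converges in law to the law $\mu$ of $Y_0$.

Let $\alpha(n)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge n)$. Let $\beta(n)$ be the coefficient of absolute regularity between the same $\sigma$-algebras. Their largest possible values are $1/4$ and $1$. The process is *strongly mixing* if $\alpha(n)\to0$. By the Markov property,
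$$\alpha(n)\le\sup_{0\le u,v\le1}\big|\mathrm{Cov}(u(Y_0),v(Y_n))\big|. \tag{2.2}$$

### 2.2. Twisting

An invertible matrix $J$ acts on the unit sphere $\mathbb S$ of $\mathbb R^N$ by $\zeta\mapsto J\zeta/|J\zeta|$. We write $J\sigma$ for the image of a measure $\sigma$.

Fix $\theta$. A *loop* at $x$ is a word $w$ with $F_w(x)=x$. Its innovations are arbitrary points of $\mathbb R^d$, not necessarily in the support of $\nu$. Note that any state can be sent to any other along any sequence of at least $p$ regimes.

**Definition 2.1.** The model is *twisting* at $\theta$ if, for some $x$, no probability measure on $\mathbb S$ is invariant under all the matrices $DF_w(x)^\top$, where $w$ ranges over the loops at $x$.

We call the model *affine* if the $f_k$ are affine and the $g_k$ are constant. Then $DF_\xi$ is a constant matrix $A_k$, and twisting means that the $A_k^\top$ have no common invariant probability on $\mathbb S$.

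Twisting can be checked with Furstenberg's lemma [13]. It states that a subgroup of $GL_N(\mathbb R)$ which preserves a probability on $\mathbb S$ either preserves a Euclidean norm up to scalars, or has a finite-index subgroup that preserves a proper nonzero subspace. Both alternatives are stable under transposition.

## 3. Strong mixing of CHARME models

**Theorem 3.1.** *Suppose that the model is twisting at $\theta^0$. Let $(\pi^0,\nu^0)$ be admissible, and let $\nu^0$ have a bounded, continuous, positive density. Then there are $C<\infty$, $\varrho<1$ and a neighbourhood of $(\theta^0,\pi^0,\nu^0)$ such that, for every $(\theta,\pi,\nu)$ in this neighbourhood,*
$$\alpha(n)\le C\varrho^n\qquad(n\ge1) \tag{3.1}$$
*and $Y_0$ has a Lebesgue density.*

*In particular, for fixed $(\theta^0,\pi^0)$, geometric strong mixing holds on an open dense subset of the admissible innovation laws.*

**Remark 3.1.** Nothing is required of $\nu$ except proximity to $\nu^0$ in $W_1$. The theorem applies to innovations rounded to any sufficiently fine grid, and to empirical laws of large samples from $\nu^0$. When $\nu^0$ is standard Gaussian, it applies to standardized Poisson or binomial laws of large variance. The constants in (3.1) do not depend on the discretization.

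Two atoms can be enough.

**Theorem 3.2.** *In (1.2), let $0<\mathbb P(R_0=1)<1$ and let $\epsilon_0$ be uniform on $\{0,1\}$. Then (3.1) holds, and it holds uniformly in a neighbourhood of this pair $(\pi,\nu)$.*

The next result describes what discreteness does prevent.

**Proposition 3.3.** *Let $(\pi,\nu)$ be admissible, with $\nu$ purely atomic and not a point mass.*

*(i) $\beta(n)=1$ for all $n$.*

*(ii) If the model is affine and the $A_k$ generate a virtually solvable group, then $\alpha(n)=1/4$ for all $n$.*

Part (ii) covers all affine models with $K=1$ or $N=1$. Example (1.1) has both properties. In the first remaining case, the two results are complementary.

**Corollary 3.4.** *Consider an affine model with $N=2$ and $c<1$, for instance a scalar switching AR(2). Some nondegenerate finitely supported innovation law makes it strongly mixing if and only if the group generated by the $A_k$ is not virtually solvable.*

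## 4. Affine CHARME models: the entropy threshold

We now ask how much randomness is needed. Consider
$$X_t=A_{R_t}X_{t-1}+b_{R_t}+\epsilon_t,\qquad \nu=\sum_{i=1}^Iq_i\delta_{v_i}, \tag{4.1}$$
with $d\ge2$, $I\ge2$ and all $q_i>0$. The entropy of the noise and the rate of volume contraction are
$$\mathsf H=-\sum_k\pi_k\log\pi_k-\sum_iq_i\log q_i,\qquad \mathsf D=-\sum_k\pi_k\log|\det A_k|.$$
We fix the matrices and the probabilities, and let $\mathbf v=(b_1,\dots,b_K,v_1,\dots,v_I)$ vary.

**(B.1)** The $A_k$ are invertible and have operator norm below $1/2$.

**(B.2)** The semigroup generated by the matrices $A_k^{-\top}$ preserves no finite union of proper nonzero subspaces. It contains a sequence $B_n$ such that $B_n/\|B_n\|$ converges to a matrix of rank one.

**Theorem 4.1.** *Assume (B.1).*

*(i) If $\mathsf H>\mathsf D$ and (B.2) holds, then (4.1) is geometrically strongly mixing for all $\mathbf v$ in an open set of full Lebesgue measure.*

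*(ii) If $\mathsf H\le\mathsf D$, then for almost every $\mathbf v$ the past $(X_t)_{t\le0}$ is almost surely a function of $X_0$, and $\alpha(n)=1/4$ for all $n$.*

**Remark 4.1.** Condition (B.2) is the usual strong irreducibility and contraction hypothesis for products of random matrices. For $d=2$ it fails only if the group preserves a finite set of lines or a Euclidean norm up to scalars, and the group is then virtually solvable. In the plane, Theorem 4.1 and Proposition 3.3 therefore give a complete answer under (B.1). For almost every $\mathbf v$, the process is strongly mixing if and only if the group is not virtually solvable and $\mathsf H>\mathsf D$.

**Example 4.1.** Take two equally likely regimes satisfying (B.1) and (B.2), with $|\det A_k|=1/9$, and equally likely atoms. For almost every $\mathbf v$, five atoms give geometric strong mixing. With four atoms, $X_0$ determines the past.

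## 5. CHARME models with neural networks

Twisting is easy to obtain for scalar series.

**Proposition 5.1.** *Let $d=1$ and $p\ge2$, and let the volatilities be constant. Each of the following conditions implies twisting.*

*(i) Two experts are affine, with coefficients $(\phi_i)$ and $(\phi_i')$. The polynomials $z^p-\sum_i\phi_iz^{p-i}$ and $z^p-\sum_i\phi'_iz^{p-i}$ have no common root, $\phi_1\ne0$, and $\phi_p+\phi_p'\ne0$.*

*(ii) One expert is $u(x_1)+\sum_{i\ge2}\phi_ix_i$, where $u$ is not affine.*

*(iii) One expert is $\sum_i\phi_ix_i+\mathrm{NN}(x)$, where $\mathrm{NN}$ is a fully connected feedforward network with at least one hidden layer and a real-analytic, non-affine activation. The vector of coefficients $\phi_i$, weights and biases lies outside a Lebesgue-null set, which depends only on the architecture and the activation.*

Case (iii) includes sigmoid, tanh and softplus networks. Such an expert satisfies (A.2) when $|\phi_p|$ exceeds the Lipschitz constant of the network in $x_p$.

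**Example 5.1.** Let $X_t=u(X_{t-1})+\phi X_{t-2}+\epsilon_t$, with $u$ smooth, $\phi\ne0$ and $\sup|u'|+|\phi|<1$. Some nondegenerate finitely supported innovation law makes this process strongly mixing if and only if $u$ is not affine.

Suppose now that the regimes are observed, as in [15], which gives conditions for the strong consistency of network estimators $\hat\theta_n$. Let $\hat\pi_n$ be the empirical law of the regimes. Let $\hat\nu_n$ be the empirical law of the residuals
$$\hat\epsilon_t=\frac{X_t-f_{R_t}(Y_{t-1},\hat\theta_n)}{g_{R_t}(Y_{t-1},\hat\theta_n)},\qquad 1\le t\le n.$$
The residual bootstrap process is the stationary solution of (1.3) with parameters $(\hat\theta_n,\hat\pi_n,\hat\nu_n)$.

**Corollary 5.2.** *Let the data follow a model $(\theta^0,\pi^0,\nu^0)$ as in Theorem 3.1, and suppose that $\hat\theta_n\to\theta^0$ almost surely. There are nonrandom $C<\infty$ and $\varrho<1$ such that, almost surely, for all large $n$, the bootstrap process exists and satisfies $\alpha(r)\le C\varrho^r$ for all $r\ge1$, conditionally on the data.*

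**Remark 5.1.** The neighbourhoods in Theorems 3.1 and 3.2 are not explicit. Assumption (A.2) excludes ReLU experts and infinite memory. Nonlinear models with $N=1$ are never twisting, and we do not decide whether they can mix under discrete noise.

## 6. Proofs

### 6.1. Affinities and defect measures

If finite measures $M,M'$ have densities $h,h'$ with respect to a common measure, let $\sqrt{MM'}$ be the measure with density $\sqrt{hh'}$. Its total mass $\mathcal A(M,M')$ is the Hellinger affinity. It is invariant under bijections, and it is the inner product of $\sqrt M$ and $\sqrt{M'}$ in the Hilbert space of half-densities. For probabilities, $\mathcal A\le1$, with equality only if they coincide.

On $\mathbb S$ we have
$$\mathcal A(\sigma,\sigma')=\inf_a\Big(\int a\,d\sigma\int a^{-1}d\sigma'\Big)^{1/2}, \tag{6.1}$$
where $a$ ranges over positive continuous functions. Thus $\mathcal A$ is weakly upper semicontinuous.

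For a random invertible matrix $J$, define
$$\kappa(J)=\sup_{\sigma,\sigma'}\mathbb E\,\mathcal A(\sigma,J^\top\sigma'),$$
the supremum being over probabilities on $\mathbb S$.

**Lemma 6.1.** *(i) If $J_1,J_2$ are independent, then $\kappa(J_2J_1)\le\kappa(J_1)\kappa(J_2)$.*

*(ii) The function $\kappa$ is upper semicontinuous for convergence in law.*

*(iii) If $\kappa(J)=1$, there are probabilities $\sigma,\sigma'$ with $A^\top\sigma'=\sigma$ for all $A$ in the support of $J$.*

*Proof.* Let $e_1$ and $e_2$ be the weak expectations of $\sqrt{J_1^{-\top}\sigma}$ and $\sqrt{J_2^\top\sigma'}$ in the space of half-densities. Testing against unit vectors gives $\|e_i\|\le\kappa(J_i)$. By Fubini's theorem,
$$\mathbb E\,\mathcal A(\sigma,J_1^\top J_2^\top\sigma')=\mathbb E\,\mathcal A(J_1^{-\top}\sigma,J_2^\top\sigma')=\langle e_1,e_2\rangle,$$
which proves (i).

The expectation defining $\kappa$ is jointly upper semicontinuous in $\sigma$, $\sigma'$ and the law of $J$, and $(\sigma,\sigma')$ ranges over a compact set. This gives (ii). It also shows that the supremum is attained, which gives (iii). ∎

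**Lemma 6.2.** *Let the model be twisting. For all large $L$ and all states $x,y$, there are no probabilities $\sigma,\sigma'$ such that $DF_w(x)^\top\sigma'=\sigma$ for every word $w$ of length $L$ with $F_w(x)=y$.*

*Proof.* Let $x^*$ be the state in Definition 2.1. Suppose that such a pair exists for $x=y=x^*$ and every $L$. For $p\le i\le L-p$, put $\sigma_i=DF_w(x^*)^\top\sigma'$, where $w$ is a loop of length $i$. This does not depend on $w$, as one sees by preceding $w$ with a fixed loop of length $L-i$.

A loop $w'$ of length $l$ then satisfies $DF_{w'}(x^*)^\top\sigma_i=\sigma_{i+l}$ whenever $i+l\le L-p$. As $L\to\infty$, any limit point of the averages of the $\sigma_i$ is invariant under all loops, a contradiction.

So the claim holds at $x^*$ for some length $L_0$. For $L\ge L_0+2p$, attach fixed words leading from $x$ to $x^*$ and from $x^*$ to $y$. ∎

We also use the microlocal defect measures of Gérard [14] and Tartar [23]. Let $u_n\rightharpoonup0$ in $L^2(\mathbb R^N)$. Along a subsequence there is a positive measure $M$ on $\mathbb R^N\times\mathbb S$, of mass at most $\limsup\|u_n\|_2^2$, such that
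$$\langle Au_n,u_n\rangle\to\int a\,dM$$
for every classical pseudodifferential operator $A$ of order zero with compactly supported kernel and principal symbol $a$. We need two properties.

**(D.1)** If $(u_n)$ and $(v_n)$ have defect measures $M$ and $M'$, then for $0\le\varphi\in C_c(\mathbb R^N)$,
$$\limsup_n\Big|\int\varphi\,u_n\bar v_n\,dx\Big|\le\int\varphi\,d\sqrt{MM'}.$$
This holds because any defect measure of the pair $(u_n,v_n)$ is a nonnegative Hermitian matrix of measures [14, 23].

**(D.2)** Let $U_wv=j_w^{1/2}\,v\circ F_w$, a unitary operator. If $(v_n)$ has defect measure $M'$ and $w_n\to w$, then $(U_{w_n}v_n)$ is weakly null and has defect measure $F_w^*M'$. Here $F_w^*M'$ is the image of $M'$ under
$$(F_w(x),\zeta)\mapsto\big(x,\ DF_w(x)^\top\zeta/|DF_w(x)^\top\zeta|\big).$$
For constant $w_n$, this is the change of variables rule for principal symbols [16, §18.1]. The general case follows because $w\mapsto U_w^*AU_w$ is norm continuous. Indeed, its partial derivatives are $U_w^*[A,D_w]U_w$, with $D_w$ a first-order differential operator depending smoothly on $w$, and the commutator has order zero.

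### 6.2. A finite-horizon criterion

All the positive results follow from one criterion. In this subsection $(F_\xi)$ is any smooth family of diffeomorphisms of $\mathbb R^N$, indexed by a finite-dimensional manifold $\Xi$, with $j_\xi\ge\delta$. Let $\mathcal Q$ be a set of laws on $\Xi$ that satisfy (2.1) with common constants, equipped with the weak topology. Fix $Q\in\mathcal Q$.

A *cutoff* of length $m$ is a continuous function $\chi:\Xi^m\times\mathbb R^N\to[0,1]$ that vanishes for $x$ outside a compact set. With $w\sim Q^{\otimes m}$ independent of $Y_0$, set
$$\varepsilon(\chi)=1-\mathbb E\chi(w,Y_0),\qquad \Lambda(\chi)=\sup_{M,M'}\mathbb E\int\chi(w,\cdot)\,j_w^{-1/2}\,d\sqrt{M\,F_w^*M'}.$$
The supremum is over positive measures of mass at most one on $\mathbb R^N\times\mathbb S$.

**Proposition 6.3.** *Suppose that some cutoff of length $m$ satisfies*
$$\varepsilon(\chi)<\tfrac12\qquad\text{and}\qquad4\Lambda(\chi)<\delta^{m\varepsilon(\chi)}. \tag{6.2}$$
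*Then, on a neighbourhood of $Q$ in $\mathcal Q$, the stationary law has a density and (3.1) holds with common constants.*

*Proof.* Choose $\varepsilon\in(\varepsilon(\chi),1/2)$ and $\varrho_1\in(0,1)$ with $4\Lambda(\chi)\delta^{-m\varepsilon}\le\varrho_1^2$. For $Q'\in\mathcal Q$, densities evolve under the transfer operator
$$\mathcal L_{Q'}u=\mathbb E_{Q'}\big[(u/j_\xi)\circ F_\xi^{-1}\big].$$
Write $\mathcal L_{Q'}^m=\mathcal G_{Q'}+\mathcal B_{Q'}$, where
$$\mathcal G_{Q'}u=\mathbb E_{Q'}\big[(\chi(w,\cdot)u/j_w)\circ F_w^{-1}\big].$$
Both parts are positive operators, with norm at most $\delta^{-m/2}$ on $L^2$.

Expand $(\mathcal G_{Q'}+\mathcal B_{Q'})^n=T_{Q'}+T'_{Q'}$, where $T_{Q'}$ collects the products with at most $\varepsilon n$ factors $\mathcal B_{Q'}$. We show that $T_{Q'}$ is almost of finite rank on $L^2$, and that $T'_{Q'}$ is small on a weighted $L^1$ space. We then interpolate.

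*Step 1: high frequencies.* Let $Q_i\to Q$. By Skorokhod's representation, we may take $w_i\sim Q_i^{\otimes m}$ converging almost surely to $w\sim Q^{\otimes m}$. By dominated convergence, $\mathcal G_{Q_i}$, $\mathcal B_{Q_i}$ and their adjoints converge strongly on $L^2$. Hence these sequences of operators map weakly null sequences to weakly null sequences.

Let $u_i\rightharpoonup0$ with $\|u_i\|_2\le1$, and put $v_i=\mathcal G_{Q_i}u_i$. Pass to a subsequence along which $\|v_i\|_2$ tends to its upper limit $s$ and both sequences have defect measures. We have
$$\|v_i\|_2^2=\mathbb E\int\chi(w_i,\cdot)\,j_{w_i}^{-1/2}\,u_i\,\overline{U_{w_i}v_i}\,dx,$$
and the inner integrals are uniformly bounded. By (D.1), (D.2) and the reverse Fatou lemma, $s^2\le\Lambda(\chi)s$. Thus $s\le\Lambda(\chi)$.

Applying this to each factor of each product in $T_{Q_i}$ gives
$$\limsup_i\|T_{Q_i}u_i\|_2\le2^n\Lambda(\chi)^{n/2}\delta^{-m\varepsilon n/2}\le\varrho_1^n.$$

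Let $E_k$ average a function over the dyadic cubes of side $2^{-k}$ in $[-k,k]^N$, and set it to zero elsewhere. These orthogonal projections have finite rank and tend strongly to the identity. So $(1-E_k)u_k\rightharpoonup0$ for every bounded sequence $(u_k)$.

It follows, by contradiction, that for some $k$ we have $\|T_{Q'}(1-E_k)\|_{L^2}\le2\varrho_1^n$ for all $Q'$ near $Q$. Moreover $T_{Q'}E_k\to T_QE_k$ in norm as $Q'\to Q$. Hence, for each $n$, the finite-rank operator $\mathcal K_n=T_QE_k$ satisfies
$$\|T_{Q'}-\mathcal K_n\|_{L^2}\le3\varrho_1^n \tag{6.3}$$
on a neighbourhood of $Q$, which may depend on $n$.

*Step 2: too many bad blocks.* Divide time into blocks of length $m$. Declare a block with word $w$ and initial state $x$ *bad* with conditional probability $1-\chi(w,x)$. Let $Z_n$ count the bad blocks among the first $n$. Put
$$\eta=\frac{\varepsilon-\varepsilon(\chi)}3,\qquad b=\frac{4C_0}{\eta^2},\qquad W(x)=b+|x|,\qquad r_0=8(b+C_0).$$

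Under $Q$, $\mathbb E_xZ_l/l\to\varepsilon(\chi)$ uniformly on compact sets, by (2.1). Fix $l$ such that $C_0\lambda^{lm}\le1/8$ and such that $U=Z_l/l-\varepsilon$ satisfies $\mathbb E_xU<-2\eta$ for $|x|\le r_0$. By continuity in $(x,Q')$, the last inequality persists for $Q'$ near $Q$.

We have $e^{\eta U}\le1+\eta U+\eta^2\le2$ and $\mathbb E_x|Y_{lm}|\le|x|/8+C_0$. Therefore
$$\mathbb E_x\big[e^{\eta U}W(Y_{lm})\big]\le\begin{cases}b(1-\eta^2)+|x|/4+2C_0,&|x|\le r_0,\\ 2b+|x|/4+2C_0,&|x|>r_0.\end{cases}$$
Both expressions are at most $(1-\eta^2/2)W(x)$. By iteration, there is $\varrho_2<1$ such that, for $n$ a multiple of $l$,
$$\|T'_{Q'}\|_{L^1(W)}\le\sup_x\frac{\mathbb E_x[W(Y_{nm});\,Z_n>\varepsilon n]}{W(x)}\le\varrho_2^n. \tag{6.4}$$
On $L^1(W)$, the powers of $\mathcal L_{Q'}$ and the operators $T_{Q'}$ and $E_k$ are bounded uniformly in $n$, $k$ and $Q'$.

*Step 3: interpolation.* For $\vartheta\in(0,1)$, let $\mathbb B$ be the space of complex functions with norm $\|W^{1-\vartheta}u\|_{L^{2/(2-\vartheta)}}$. The Stein–Weiss theorem [21] gives
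$$\|S\|_{\mathbb B}\le\|S\|_{L^1(W)}^{1-\vartheta}\,\|S\|_{L^2}^{\vartheta}$$
for any operator $S$ bounded on both spaces. By (6.3) and (6.4),
$$\|\mathcal L_{Q'}^{nm}-\mathcal K_n\|_{\mathbb B}\le C\varrho_1^{n\vartheta}+\big(\varrho_2^{1-\vartheta}(2\delta^{-m/2})^\vartheta\big)^n. \tag{6.5}$$
Fix $\vartheta$ so small that the right side tends to zero and $2(1-\vartheta)/\vartheta>N$. By Hölder's inequality, the second condition makes the inclusion $\mathbb B\subset L^1$ continuous.

*Step 4: conclusion.* By (6.5), $\mathcal L_Q$ has essential spectral radius below one on $\mathbb B$. The same is then true on the invariant hyperplane $\mathbb B_0=\{u:\int u=0\}$. So any spectral value on $\mathbb B_0$ of modulus at least one is an eigenvalue.

For $u\in\mathbb B_0$, however, $\mathcal L_Q^tu\to0$ against bounded continuous functions, because the chain converges in law from every starting point. There is therefore no such eigenvalue, and $\|\mathcal L_Q^t\|_{\mathbb B_0}\to0$.

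Choose a multiple $n$ of $l$ such that $\|\mathcal L_Q^{nm}\|_{\mathbb B_0}$ and the right side of (6.5) are at most $1/6$. Then $\|\mathcal L_{Q'}^{nm}\|_{\mathbb B_0}\le1/2$ for all $Q'$ near $Q$. Hence $\|\mathcal L_{Q'}^t\|_{\mathbb B_0}\le C\varrho^t$, with common constants.

For a fixed probability density $u_0\in\mathbb B$, the sequence $\mathcal L_{Q'}^tu_0$ is thus Cauchy in $\mathbb B$. Its limit $u_*$ is the stationary density, and $\|u_*\|_{\mathbb B}$ is bounded uniformly in $Q'$. Finally, for $0\le u,v\le1$,
$$|\mathrm{Cov}(u(Y_0),v(Y_t))|\le\big\|\mathcal L_{Q'}^t\big((u-\mathbb Eu(Y_0))u_*\big)\big\|_{L^1}\le C\varrho^t,$$
and (2.2) completes the proof. ∎

### 6.3. Proof of Theorem 3.1

We verify (6.2) at $(\theta^0,\pi^0,\nu^0)$, with a cutoff $\chi(w,x)=\psi(x)$.

Disintegrate $M=\mathsf m(dx)M_x$ and $M'=\mathsf m'(dy)M'_y$, with probability kernels defined everywhere. Let $\mathsf m'_w$ be the image of $\mathsf m'$ under $F_w^{-1}$. The spatial marginal of $\sqrt{M\,F_w^*M'}$ is $\mathcal A_w(x)\sqrt{\mathsf m\,\mathsf m'_w}$, where
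$$\mathcal A_w(x)=\mathcal A\big(M_x,\ DF_w(x)^\top M'_{F_w(x)}\big)\le1.$$
The Cauchy–Schwarz inequality gives
$$\Big(\mathbb E\int\psi\,j_w^{-1/2}\,d\sqrt{M\,F_w^*M'}\Big)^2\le\int\psi\,\mathbb E\mathcal A_w\,d\mathsf m\ \cdot\int\mathcal L^m\psi\,d\mathsf m'. \tag{6.6}$$
The $p$-step transition density is bounded, since $\nu^0$ has a bounded density and $g_k\ge\delta$. The function $\mathcal L^m\psi$ is continuous. So the second factor is at most $C\|\psi\|_1$ for $m\ge p$.

To bound the first factor, fix $L\ge p$ as in Lemma 6.2, with $C_0\lambda^L\le1/4$. Given $Y_0=x$, the vector $(R_1,X_1,\dots,R_L,X_L)$ has a positive density, jointly continuous with $x$. The innovations, and hence $DF_w(x)$, are continuous functions of $x$ and this vector. The density of $Y_L$ is also positive and jointly continuous, being an average of the bounded continuous $p$-step density.

By Scheffé's lemma, the conditional law of $DF_w(x)$ given $Y_L=y$ is weakly continuous in $(x,y)$. Its support contains the Jacobians of all words of length $L$ leading from $x$ to $y$. Let $\kappa(x,y)$ be the value of $\kappa$ for this law. By Lemmas 6.1 and 6.2, $\kappa(x,y)$ is upper semicontinuous and less than one. It is therefore bounded away from one on compact sets. So there is $\eta\in(0,1)$ such that
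$$\mathbb E_x\kappa(x,Y_L)\le1-\eta\qquad\text{for }|x|\le4C_0.$$

Put $b=2C_0/\eta$ and $V(x)=b+|x|$. The expectation $\mathbb E_x[\kappa(x,Y_L)V(Y_L)]$ is at most $(1-\eta/2)b+|x|/4$ if $|x|\le4C_0$, and at most $b+|x|/2$ otherwise. Thus it is at most $\varrho_3V(x)$, for some $\varrho_3<1$.

Let $m=nL$. Given $Y_0,Y_L,\dots,Y_{nL}$, the Jacobians of the $n$ blocks are independent and $M'_{Y_m}$ is fixed. Lemma 6.1(i) yields
$$\mathbb E\mathcal A_w(x)\le\mathbb E_x\prod_{i=1}^n\kappa(Y_{(i-1)L},Y_{iL})\le\varrho_3^nV(x).$$
By (6.6), $\Lambda(\psi)\le C_\psi\varrho_3^{m/(2L)}$, where $\varrho_3$ and $L$ do not depend on $\psi$.

Choose $\psi$ equal to one on a ball so large that $\varepsilon(\psi)<1/2$ and $\delta^{\varepsilon(\psi)}>\varrho_3^{1/(2L)}$. Then (6.2) holds for large $n$, and Proposition 6.3 applies.

For the last assertion, every admissible law is a $W_1$-limit of its convolutions with small Gaussian laws. These have bounded, continuous, positive densities. ∎

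### 6.4. Proof of Theorem 3.2

Here $c=(1+\mathbb P(R_0=1))/2<1$ and $j_w=2^{-m}$. With regime $r$ and innovation $z$, the inverse of one step is
$$(y_1,y_2)\mapsto(y_2,\ 2y_1-ry_2-z).$$

Fix the $m$ regimes and the final state $y$. The backward trajectories given by two innovation sequences differ by integers at all times. If they also had the same initial state, they would differ by $\pm1/2$ at the first time the innovations differ. Hence the $2^m$ points $F_w^{-1}(y)$ are distinct and lie in one coset of $\mathbb Z^2$. For a cutoff $\psi(x)$, it follows that
$$\mathbb E\big[j_w^{-1}\psi(F_w^{-1}y)\,\big|\,R_1,\dots,R_m\big]\le\sup_x\sum_{z\in\mathbb Z^2}\psi(x+z)=:C_\psi.$$

Let $J=A_{R_m}\cdots A_{R_1}$, and let $\sigma,\sigma'$ be the marginals of $M,M'$ on $\mathbb S$. For a positive continuous function $a$ on $\mathbb S$, Cauchy–Schwarz gives
$$\mathbb E\Big[\int\psi\,j_w^{-1/2}\,d\sqrt{M\,F_w^*M'}\ \Big|\ R_1,\dots,R_m\Big]\le\Big(C_\psi\int a\,d\sigma\int a^{-1}d(J^\top\sigma')\Big)^{1/2}.$$
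By (6.1), $\Lambda(\psi)\le C_\psi^{1/2}\kappa(J)$.

The polynomials $z^2-z/2-1/2$ and $z^2-1/2$ satisfy Proposition 5.1(i), so the model is twisting. By Lemmas 6.1 and 6.2, $\kappa(J)$ decays geometrically in $m$. We choose $\psi$ and then $m$ as at the end of Section 6.3. ∎

### 6.5. Proofs of Proposition 3.3 and Corollary 3.4

The law $\mu$ has no atoms. Otherwise, let $S$ be the finite set of its atoms of maximal mass. From $\mu\{y\}=\mathbb E\mu\{F_\xi^{-1}y\}$, almost every $F_\xi$ permutes $S$. By (2.1), $S$ is a single point. This is impossible, because in a given regime two different innovations send that point to different places.

(i) The conditional law of $Y_{n+p-1}$ given $Y_0$ is purely atomic, hence singular with respect to $\mu$. So $\beta(n)=1$.

(ii) We follow the argument showing that amenable actions are not strongly ergodic [19]. The affine maps $F_\xi$, for $\xi$ of positive probability, generate a countable virtually solvable group $G$. This group is amenable. Let $\mu'$ be a mixture of all the $G$-translates of $\mu$, with positive weights.

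The measure $\mu'$ is quasi-invariant. By the Connes–Feldman–Weiss theorem [8], the orbit relation of $G$ is, off a $\mu'$-null set, an increasing union of Borel equivalence relations $\mathcal R_i$ with finite classes. As $Y_0$ and $Y_{n+p-1}$ lie in the same orbit,
$$\mathbb P\big((Y_0,Y_{n+p-1})\in\mathcal R_i\big)\to1\qquad(i\to\infty).$$

Fix a Borel injection of $\mathbb R^N$ into $\mathbb R$, and let $s_i(x)$ be its minimum on the $\mathcal R_i$-class of $x$. The law of $s_i(Y_0)$ has no atoms. Cutting at its median gives an $\mathcal R_i$-invariant set $B_i$ with $\mu(B_i)=1/2$. Then $\mathbb P(Y_0\in B_i,\ Y_{n+p-1}\in B_i)\to1/2$, so $\alpha(n)=1/4$.

For Corollary 3.4, both alternatives in Furstenberg's lemma imply virtual solvability when $N=2$. A model whose group is not virtually solvable is therefore twisting, and Theorem 3.1 applies. The converse is (ii). ∎

### 6.6. Proof of Theorem 4.1

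A letter is now a pair $(k,i)$, with probability $\pi_kq_i$ and map $x\mapsto A_kx+b_k+v_i$. The random letters do not depend on $\mathbf v$. Let $P_u$ be the probability of a word $u$, and let $w$ be the word at times $1,\dots,m$.

It suffices to consider $\mathbf v$ in a bounded ball $D$. Fix a continuous function $\psi$, with $0\le\psi\le1$, supported in a ball $\mathsf B$ and equal to one on the support of $X_0$ for every $\mathbf v\in D$.

**Transversality.** Fix the whole sequence of letters. Let $u'$ be a word whose last letter differs from the letter at time $t$. We claim that
$$\mathrm{Leb}\{\mathbf v\in D:\ X_t\in F_{u'}(\mathsf B)\}\le Cj_{u'}. \tag{6.7}$$

The map $\mathbf v\mapsto X_t-F_{u'}(0)$ is linear. The event says that its value lies in a fixed ellipsoid of volume $j_{u'}\mathrm{Leb}(\mathsf B)$.

Suppose that the two letters have different atoms. Translate each $v_i$ by $\pm h$, using $+h$ for the atom at time $t$ and $-h$ for the last atom of $u'$. The derivative of the linear map in $h\in\mathbb R^d$ is $2\,\mathrm{Id}+E$, where
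$$\|E\|\le2\sum_{n\ge1}\big(\max_k\|A_k\|\big)^n<2.$$
Its determinant is bounded away from zero, and Fubini's theorem gives (6.7). If the letters have the same atom, their regimes differ, and we translate the $b_k$ instead.

For a word $w'\ne w$ of length $m$, write $w=uz$ and $w'=u'z$, where $z$ is the longest common final segment. Then $X_m\in F_{w'}(\mathsf B)$ if and only if $X_{m-|z|}\in F_{u'}(\mathsf B)$. So (6.7) applies to this event.

**Proof of (i).** Let $B_u=(DF_u)^{-\top}$, so that $B_{uz}=B_zB_u$. Let $\mathrm d$ be the sine of the angle between two lines. Under (B.2), theorems of Le Page and Guivarc'h [5, Part A, Chapters V and VI] provide $C<\infty$ and $\gamma\in(0,1)$ with the following two properties. First,
$$\sup_{\zeta,\zeta'}\mathbb E\,\mathrm d(B_w\zeta,B_w\zeta')\le Ce^{-2\gamma m}. \tag{6.8}$$
Second, the stationary law on projective space gives mass at most $Cs^\gamma$ to every ball of radius $s$.

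Fix a direction $\zeta_0$, and put $\zeta_u=B_u\zeta_0$ and $r=e^{-\gamma m}$. Let $u'$ be a random word of length at least $m/2$. Comparing $\zeta_0$ with a stationary random direction by means of (6.8) and Markov's inequality, we obtain
$$\sup_\zeta\mathbb P\big(\mathrm d(\zeta_{u'},\zeta)\le2\sqrt r\big)\le Ce^{-\gamma^2m/2}. \tag{6.9}$$

*The cutoff.* Let $\Delta=\mathsf H-\mathsf D>0$, and let $s>0$ be small. Call $w$ *typical* if each of its final segments $z$ satisfies
$$P_z/j_z\le e^{sm/2-\Delta|z|}.$$
By the law of large numbers, the probability of this event tends to one. Define
$$S(y)=\sum_{|w'|=m}\frac{P_{w'}}{j_{w'}}\psi(F_{w'}^{-1}y),$$
and let $S_w(y)$ be the same sum restricted to the words with $\mathrm d(\zeta_{w'},\zeta_w)\le2r$. Set
$$\chi(w,x)=\mathbf 1\{w\text{ typical}\}\,\psi(x)\,\big(1-e^{-sm}S(F_wx)-e^{sm}S_w(F_wx)\big)_+.$$

To match Section 6.2, identify the letter $(k,i)$ with the point $(k,b_k+v_i)$ of $\Xi=[K]\times\mathbb R^d$. These points are distinct for almost every $\mathbf v$, and $\chi$ then extends to a continuous cutoff.

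*The bound on $\varepsilon(\chi)$.* Fix the letters, with $w$ typical. By (6.7), the term $w'=u'z$ of $S(X_m)$ has integral over $D$ at most $CP_{u'}P_z/j_z$. The term $w'=w$ obeys the same bound, with $u'$ empty. Summing over $u'$ and $|z|$ gives
$$\int_DS(X_m)\,d\mathbf v\le Ce^{sm/2}.$$

The matrices $A_k^\top$ act on projective space as Lipschitz maps. So there is $\eta\in(0,1/2)$, independent of $s$, such that $|z|\le\eta m$ and $\mathrm d(\zeta_{w'},\zeta_w)\le2r$ imply $\mathrm d(\zeta_{u'},\zeta_u)\le2\sqrt r$. We use (6.9) for these terms, and the factor $e^{-\Delta|z|}$ for the others. This gives
$$\int_DS_w(X_m)\,d\mathbf v\le Ce^{sm/2}\big(e^{-\gamma^2m/2}+e^{-\Delta\eta m}\big).$$
Fix $s$ with $3s/2<\min(\gamma^2/2,\Delta\eta)$. Then $\int_D\varepsilon(\chi)\,d\mathbf v\to0$. Along a subsequence of lengths $m$, we thus have $\varepsilon(\chi)\to0$ for almost every $\mathbf v\in D$.

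*The bound on $\Lambda(\chi)$.* For all $y$ and $\zeta'$, the construction ensures that
$$\sum_w\frac{P_w}{j_w}\chi(w,F_w^{-1}y)\le e^{sm},\qquad \sum_{w:\ \mathrm d(\zeta',\zeta_w)\le r}\frac{P_w}{j_w}\chi(w,F_w^{-1}y)\le e^{-sm}. \tag{6.10}$$
Indeed, if some word contributes to the first sum, that sum is at most $S(y)<e^{sm}$. If a word $w$ contributes to the second, that sum is at most $S_w(y)<e^{-sm}$.

Split the integral defining $\Lambda(\chi)$ according to whether the direction $\zeta$ satisfies $\mathrm d(B_w\zeta,\zeta_w)>r$, and apply Cauchy–Schwarz to each part.

- The first part has expected $M$-measure at most $Ce^{-\gamma m}$, by (6.8). With the first bound in (6.10), it contributes at most $Ce^{-(\gamma-s)m/2}$.
- On the second part, the corresponding direction $\zeta'=B_w\zeta$ of $M'$ is within $r$ of $\zeta_w$. With the second bound in (6.10), it contributes at most $e^{-sm/2}$.

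Thus $\Lambda(\chi)$ decays at a fixed exponential rate, while $\varepsilon(\chi)\to0$ along the subsequence. For almost every $\mathbf v$, (6.2) therefore holds for some $m$. Proposition 6.3 gives geometric strong mixing on a neighbourhood of each such $\mathbf v$.

**Proof of (ii).** Let $\mathsf h$ be the conditional entropy of the letter at time $0$ given $X_0$. The maps are invertible, so knowing $X_m$ and the letters at times $t+1,\dots,m$ is the same as knowing $X_t$ and those letters. Those letters are independent of everything up to time $t$. By the chain rule, the conditional entropy of $w$ given $X_m$ is $m\mathsf h$.

Fix $s>0$. Let $\mathcal T$ be the set of words of length $m$ all of whose initial segments $u$ satisfy $j_u\le e^{sm}P_u$. Since $\mathsf H\le\mathsf D$, the law of large numbers gives $\mathbb P(w\in\mathcal T)\to1$.

Let $Z_m$ count the words $w'\in\mathcal T$ with $X_m\in F_{w'}(\mathsf B)$. By (6.7),
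$$\int_D\mathbb EZ_m\,d\mathbf v\le Cme^{sm}.$$
So $\sum_me^{-2sm}\mathbb EZ_m<\infty$ for almost every $\mathbf v$. Given $X_m$ and the event $\{w\in\mathcal T\}$, there are at most $Z_m$ possibilities for $w$. Therefore
$$m\mathsf h\le\log2+\log(1+\mathbb EZ_m)+m\,\mathbb P(w\notin\mathcal T)\log(KI).$$
It follows that $\mathsf h\le2s$. Letting $s\to0$ along a sequence gives $\mathsf h=0$ for almost every $\mathbf v$.

Then $X_0$ determines the letter at time $0$, hence $X_{-1}$, and by induction the whole past. In particular $\mu$ has no atoms. An event of probability $1/2$ in $\sigma(X_0)$ belongs, up to a null set, to $\sigma(X_n)$ for every $n\ge1$. So $\alpha(n)=1/4$. ∎

### 6.7. Proofs of Proposition 5.1 and Corollary 5.2

Groups generated by two companion matrices are the hypergeometric groups of Beukers and Heckman [3]. The next lemma adapts their arguments.

**Lemma 6.4.** *Let $A_1,A_2$ be invertible real $p\times p$ companion matrices, $p\ge2$, with no common eigenvalue. Assume that $\operatorname{tr}A_1\ne0$ and $\det A_1\ne-\det A_2$. Let $G$ be the group they generate, and $G_n$ the subgroup generated by the $n$-th powers of its elements. Then every $G_n$ acts irreducibly on $\mathbb C^p$, and $G$ preserves no Euclidean norm up to scalars.*

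*Proof.* Write $S=A_1^{-1}A_2$ as $Sx=x+\ell(x)a$, with $a\ne0$ and $\ell\ne0$. As $\det S=1+\ell(a)\ne-1$, each $S^n-\mathrm{Id}$, $n\ge1$, has rank one and image spanned by $a$. Moreover $\{S^n\}_{n\in\mathbb Z}$ is unbounded. Since $S$ has the eigenvalue $1$, the last assertion follows.

A proper nonzero $G$-invariant subspace either lies in $\ker\ell$ or contains $a$. Then $A_1$ and $A_2$ agree on the subspace or on the quotient, and have a common eigenvalue. So $G$ is irreducible.

The subgroup $G_n$ is normal. By Clifford's theorem, $\mathbb C^p$ is a direct sum of irreducible $G_n$-modules $W_i$, and $G$ permutes the isotypic components transitively. The matrix $S^n$ acts nontrivially on exactly one summand, say $W_1$, and $a\in W_1$. Hence $W_1$ has multiplicity one, and the $W_i$ are themselves the isotypic components.

Since $SW_i\subset W_i+W_1$ for all $i$, the matrix $S$ fixes each of them. Thus $A_1$ and $A_2$ induce the same permutation, which must be a single cycle. If there were several summands, $A_1$ would have trace zero. ∎

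Every finite-index subgroup of $G$ contains some $G_n$. By Furstenberg's lemma, the conclusions of Lemma 6.4 therefore imply that $G^\top$ preserves no probability on $\mathbb S$.

*Proof of Proposition 5.1.* (i) Every sequence of at least $p$ regimes occurs in a loop. So the Jacobians of loops generate a group containing both companion matrices, and Lemma 6.4 applies.

(ii) Let $A(s)$ be the companion matrix with first row $(u'(s),\phi_2,\dots,\phi_p)$. Choose $s,s'$ with $0\ne u'(s)\ne u'(s')$. Consider two loops at $(s,\dots,s)$ in the given regime. The first produces the value $s$. The second produces $s'$, followed by $p$ values $s$. Their Jacobians are
$$J_1=A(s),\qquad J_2=A(s)^{p-1}A(s')A(s).$$
They generate the same group as $A(s)$ and $A(s')$. These two matrices have the same nonzero determinant. Their characteristic polynomials differ by a nonzero multiple of $z^{p-1}$, so they have no common eigenvalue. Lemma 6.4 applies.

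(iii) For some value $\theta_*$ of the coefficients, weights and biases, the expert has the form (ii) with $\phi_p\ne0$. One obtains it by keeping a single chain of neurons fed by $x_1$. This value need not satisfy the contraction condition. Use the two sequences of values from (ii) to define $J_1(\theta)$ and $J_2(\theta)$ for all $\theta$. These matrices are real-analytic in $\theta$, and invertible outside a null set. Let $G(\theta)$ be the group they generate.

By Lemma 6.4 and Burnside's theorem, $G_n(\theta_*)$ contains $p^2$ linearly independent matrices. Express them as products of $n$-th powers of words in $J_1^{\pm1},J_2^{\pm1}$. By analyticity, the same expressions are linearly independent for almost every $\theta$. So for almost every $\theta$, all the groups $G_n(\theta)$ are irreducible.

The pairs of matrices that preserve a common nonzero complex quadratic form up to scalars form an algebraic set. We check that $(J_1,J_2)(\theta_*)$ is not in it. By irreducibility, such a form would come from a nondegenerate symmetric bilinear form $B$. The matrix $S=A(s)^{-1}A(s')$ has determinant one, so $\ell(a)=0$. It is unipotent, and hence preserves $B$ exactly. This means that
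$$2B(x,a)+\ell(x)B(a,a)=0\qquad\text{for all }x.$$
Taking $x=a$ gives $B(a,a)=0$, and then $B(\cdot,a)=0$, a contradiction.

By analyticity, for almost every $\theta$ the group $G(\theta)$ preserves no Euclidean norm up to scalars. Furstenberg's lemma gives twisting. ∎

*Proof of Corollary 5.2.* Let $\epsilon_t(\theta)$ be the residual computed with parameter $\theta$, and set
$$D_t(r)=\sup_{|\theta-\theta^0|\le r}|\epsilon_t(\theta)-\epsilon_t|.$$
For small $r$, (A.1) and (A.2) give $D_t(r)\le C(1+|Y_{t-1}|+|X_t|)$. By dominated convergence, $\mathbb ED_0(r)\to0$ as $r\to0$.

The ergodic theorem and $\hat\theta_n\to\theta^0$ then give $n^{-1}\sum_{t\le n}|\hat\epsilon_t-\epsilon_t|\to0$ almost surely. The empirical law of the true innovations converges to $\nu^0$ in $W_1$, so $\hat\nu_n$ does too. Also $\hat\pi_n\to\pi^0$. Thus $(\hat\theta_n,\hat\pi_n,\hat\nu_n)$ eventually lies in the neighbourhood given by Theorem 3.1. ∎
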